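# Principal Subspace Estimation from $\sqrt d$ Diffused Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be the adjacency matrix of a random graph on $d$ nodes, with degrees of order $s$ and a low rank matrix $L$ of edge probabilities. We observe $y_j=f(A)x_j$, $j=1,\dots,n$, where $f$ is an unknown polynomial and the $x_j$ are unobserved Gaussian vectors. Principal component analysis treats $A-L$ as noise and needs $n\gg d/s$ to find the range of $L$. We ask whether this perturbation can serve as a signal. It can: for sparse graphs, the entrywise product of two sample covariance matrices finds the range of $L$ from about $\sqrt d$ signals, even when that range is asymptotically orthogonal to their span. As a consequence,
$$n_*=\min\Big\{\frac{s^2}{1\vee f(0)^2},\ \sqrt d,\ \frac ds\Big\}$$
signals suffice in polynomial time, up to logarithms. We prove a matching lower bound for low-degree polynomials, for every filter in our class. In the planted partition model, a polynomial of degree $D$ has squared correlation at most $(2D)^Cn/n_*$ with the communities. The model has no additive noise, and the proof replaces such noise with a Markov–Bernstein inequality for random matrices.

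## 1 Introduction

Write the adjacency matrix of a random graph with degrees of order $s$ as
$$A=L+S\in\{0,1\}^{d\times d},\tag{1.1}$$
where $L$ is the low rank matrix of edge probabilities. The graph is hidden, and the data are
$$y_j=f(A)x_j,\qquad j=1,\dots,n,\tag{1.2}$$
with an unknown polynomial $f$ and independent inputs $x_j\sim\mathcal N(0,I_d)$. Zhou et al. (2021) estimate the range of $L$ by principal component analysis (PCA). When the nonzero eigenvalues of $L$ are of order $s$, their error bound tends to zero for $n\gg d/s$.

In that analysis $S$ enters only through its operator norm. But a rare Bernoulli variable has variance almost equal to its mean, so the variances of the entries of $S$ form a second copy of $L$. *Can this copy be read from diffused signals, and does it ever cost fewer signals than the first?*

To see why it might, take $f(x)=x$ and $s\ll\sqrt d$. The off-diagonal entries of the covariance $A^2$ count common neighbors. Nearly all nonzero counts equal one, so squaring the entries changes little. The squared matrix is the covariance of the entrywise product of two independent signals, and $n$ signals yield order $n^2$ such products. This suggests that $n^2\gg d$ is enough. We prove this up to logarithms, and we show that no low-degree polynomial improves on the resulting picture. For bounded $f(0)$ it reads as follows.

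| Degree | Signals needed | Method |
|---|---|---|
| $s\le d^{1/4}$ | $s^2$ | threshold the sample covariance |
| $d^{1/4}\le s\le d^{1/2}$ | $\sqrt d$ | multiply two sample covariances entrywise |
| $s\ge d^{1/2}$ | $d/s$ | PCA |

Several lines of work are close to ours. The guarantees for blind community detection in Wai et al. (2020), Schaub et al. (2020) and Zhou et al. (2021) concern leading eigenvectors of the sample covariance. The other standard tool is covariance thresholding (Bickel and Levina, 2008). At $s=d^{1/3}$, both approaches call for about $d^{2/3}$ signals. Entrywise powers of correlations are used in gene network analysis (Zhang and Horvath, 2005). Nonlinear kernels are also known to separate independent data points whose classes differ in covariance (Couillet and Benaych-Georges, 2016; Cohen-Steiner and de Vitis, 2019). Our estimator belongs to this family, and its analysis adapts the masked covariance argument of Chen et al. (2012).

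For the lower bound we use the low-degree framework (Hopkins and Steurer, 2017; Schramm and Wein, 2022). Recent developments include Sohn and Wein (2025) and Carpentier and Verzelen (2026). From Rush et al. (2022) we take the idea of comparing two planted distributions through their moments. The models in those papers have additive noise or conditionally independent entries. Model (1.2) has neither, and $f(A)$ may be singular. We know of no earlier low-degree bound for it.

Our **contribution** has three parts. Section 3 introduces the product estimator and shows that it succeeds where all linear combinations of the signals fail. Section 4 obtains a polynomial time guarantee at every density. Section 5 gives the matching low-degree bound. All proofs are in the supplementary material after the references.

## 2 Preliminaries

### 2.1 Notations

We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm of a matrix or tensor, and $\|M\|_{2,\infty}$ for the largest Euclidean norm of a row. The Euclidean norm of a vector is $|v|$. The entrywise product is $\circ$, and $M_{\rm off}$ is $M$ with its diagonal set to zero.

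A statement holds *with high probability* (w.h.p.) if, for each fixed $t$ and all large $d$, it holds with probability at least $1-d^{-t}$. The constants $C,c>0$ may change from line to line. They depend only on $t$ and on the fixed parameters $K,\ell,r,\gamma$ below.

### 2.2 Random Graph Model

**Assumption 1.** The matrix $L$ is positive semidefinite of rank $r$, with $0\le L_{ij}\le 1\wedge Ks/d$ and $\lambda_r(L)\ge s/K$, where $K^{-1}\log d\le s\le d$. The matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim{\rm Bern}(L_{ij})$, $i<j$, are independent.

It follows that $\|L\|\le Ks$ and $r\le K^2$. Our target is the orthogonal projection $P$ onto the range of $L$.

**Example 1** (Planted partition). Fix $r\ge2$ and $\gamma\in(0,1)$, and let $1\le s\le d/r$. Draw labels $z_1,\dots,z_d$ independently and uniformly from $[r]$, and put
$$L_{ij}=\frac sd\big(1-\gamma+r\gamma\,1\{z_i=z_j\}\big).$$
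For $s\ge\log d$ and a suitable $K$, Assumption 1 holds w.h.p.

### 2.3 Polynomial Filters

**Assumption 2.** The filter is $f(x)=a_0+x+\sum_{i=2}^\ell a_ix^i$, with $|a_0|\le\sqrt s$ and $0\le a_i\le Ks^{1-i}$.

This is the class that Zhou et al. (2021) use for community detection, with a nondegenerate linear coefficient normalized to $a_1=1$. Put
$$\bar a=1\vee|a_0|,\qquad n_*=\min\{s^2/\bar a^2,\ \sqrt d,\ d/s\}.$$

From now on we divide the signals by $\sqrt s$. The $d\times n$ data matrix is then $Y=BX$ with $B=f(A)/\sqrt s$. Its columns have conditional covariance $\Sigma=B^2$ and sample covariance $\widehat\Sigma=YY^T/n$. Expand
$$s\Sigma=a_0^2I+b_1A+b_2N+R,\qquad N=A^2,\quad R=\sum_{k=3}^{2\ell}b_kA^k.\tag{2.1}$$
Here $b_1=2a_0$, $b_2=1+O(s^{-1/2})$, and $|b_k|\le Cs^{2-k}$ for $k\ge2$. Finally, let
$$F=f(L)-a_0I,\qquad \delta=\frac1{\sqrt s}+\frac{s^2\log d}{d}.$$

**Proposition 2.1.** *Under Assumptions 1 and 2, w.h.p. all degrees are at most $Cs$, and*
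$$\|S\|+\|f(A)-F\|\le C\sqrt s,\qquad \max_i\Sigma_{ii}\le C,\qquad \|\Sigma\|\le Cs,\qquad {\rm tr}\,\Sigma\ge cd.$$
*If also $s\le\sqrt{d/\log d}$, then w.h.p. $N_{ij}+|R_{ij}|\le C\log d$ for all $i\ne j$, and for all $i$,*
$$\sum_{j\ne i}\Big[N_{ij}(N_{ij}-1)+\sqrt sA_{ij}N_{ij}+|R_{ij}|\big(\sqrt sA_{ij}+N_{ij}+|R_{ij}|\big)\Big]\le C\delta s^2.\tag{2.2}$$

## 3 Information Retrieval via Entrywise Products

**Algorithm 1: PCA of entrywise products**

1. Compute sample covariances $\widehat\Sigma_1,\widehat\Sigma_2$ from two disjoint sets of $\lfloor n/2\rfloor$ signals.
2. Set $H=(\widehat\Sigma_1\circ\widehat\Sigma_2)_{\rm off}$.
3. Output the projection $\widehat P$ onto the $r$ leading eigenvectors of $H$.

The algorithm uses neither $f$ nor $s$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, $s\le\sqrt{d/\log d}$, and $\sqrt d\le n\le d$. Let $H_0=(b_1^2L+b_2^2L^2)/s^2$. Then w.h.p.*
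$$\|H-H_0\|+\|\widehat P-P\|_F\le C\Big(\frac1{\sqrt s}+\frac{s^2\log d}{d}+\frac{\sqrt d\,\log^2d}{n}\Big).\tag{3.1}$$

**Remark 1.** The bound of Zhou et al. (2021) reaches its floor $s^{-1/2}$ at $n\asymp d$. For $s\le(d/\log d)^{2/5}$, bound (3.1) reaches the same level at $n\asymp\sqrt{ds}\log^2d$.

A better analysis of PCA could not give Theorem 3.1, as the next result shows.

**Proposition 3.2.** *Under Assumptions 1 and 2, if $\log d\le n\le cd/s$, then w.h.p. every unit vector $v$ in the span of $y_1,\dots,y_n$ satisfies $|Pv|^2\le Cns/d$.*

**Remark 2.** Take $s=d^{1/3}$ and $n=d^{0.6}$. Every linear combination of the signals is then asymptotically orthogonal to the range of $L$. This covers PCA and any shrinkage of the sample eigenvalues that keeps the zero eigenvalues at zero. Algorithm 1 is nevertheless consistent.

## 4 Principal Subspace Estimation at Every Density

### 4.1 Bounds on Principal Subspace

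The two classical methods handle the remaining densities.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold w.h.p.*

*(a) If $n\ge(d/s)\vee\log d$, then*
$$\|s\widehat\Sigma-F^2\|\le Cs^2\Big(\sqrt{\frac{\log d}n}+\frac1{\sqrt s}+\sqrt{\frac d{ns}}\Big).$$

*(b) Let $s\le\sqrt{d/\log d}$ and $n\ge(s/\bar a)^2\log^4d$. Let $T_\theta$ have zero diagonal and off-diagonal entries $1\{s|\widehat\Sigma_{ij}|>\theta\}$. If $\bar a>\log^{5/4}d$, then $T_{\bar a}=A$. Otherwise $\|T_{1/2}-L^2\|\le C\delta s^2$.*

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and $n\ge n_*\log^4d$. There is a polynomial time estimator, with tuning parameters $r,s,\bar a$, such that $\|\widehat P-P\|_F=o(1)$ w.h.p. In particular, $\sqrt d\log^4d$ signals suffice at every density.*

### 4.2 Application in Blind Community Detection

In Example 1, apply approximate $k$-means to the rows of an orthonormal basis of the range of $\widehat P$. By Lemma 5.3 of Lei and Rinaldo (2015), the fraction of misclassified nodes is at most $C\|\widehat P-P\|_F^2$ once this quantity is small. Theorem 4.1 therefore gives consistent community detection.

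## 5 Principal Subspace Estimation by Low-Degree Polynomials

In Example 1, the entries of $P$ are close to $(r/d)1\{z_i=z_j\}$. Estimating $P$ thus amounts to estimating $\xi=1\{z_1=z_2\}-1/r$. Following Schramm and Wein (2022), define
$${\rm Corr}_D=\sup_{\deg h\le D}\frac{\mathbb E[\xi\,h(Y)]}{\sqrt{\mathbb E\xi^2\ \mathbb Eh(Y)^2}}.$$
The least mean squared error of a polynomial of degree $D$ is $(1-{\rm Corr}_D^2)\,\mathbb E\xi^2$. The polynomial may depend on $f$ and on all model parameters.

**Theorem 5.1.** *In Example 1, for every filter satisfying Assumption 2 and all $n,D\ge1$,*
$${\rm Corr}_D^2\le(2D)^C\,\frac n{n_*},\qquad C=C(K,\ell,r,\gamma).$$

**Remark 3.** The main step is the inequality
$$\mathbb E\|\nabla h(Y)\|_F^2\le CD^3\,\mathbb Eh(Y)^2\qquad(\deg h\le D).$$
It would be immediate if $\Sigma\succeq cI$, but $f$ has a root inside the bulk of the spectrum of $A$. We show that a vector which is a low-degree polynomial in $A$ cannot concentrate on the small singular directions of $f(A)$. The proof is an approximate, finite-dimensional form of the representation of a semicircular variable as an isometry plus its adjoint (Voiculescu et al., 1992).

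The upper bounds can also be attained by polynomials, which gives an unconditional phase transition.

**Theorem 5.2.** *In Example 1 under Assumption 2, let $s=d^\alpha$, $\bar a=d^\beta$ and $n=\lceil d^\nu\rceil$, with fixed $0<\alpha<1$, $0\le\beta\le\alpha/2$ and $\nu>0$. Put*
$$\nu_*=\min\{2\alpha-2\beta,\ 1/2,\ 1-\alpha\}.$$
*If $\nu>\nu_*$, then ${\rm Corr}_D\to1$ for some constant $D$. If $\nu<\nu_*$, there is $\rho>0$ such that ${\rm Corr}_D\to0$ for all $D\le d^\rho$.*

**Remark 4.** Theorem 5.1 is evidence of computational hardness, and is not a lower bound against all algorithms. Lattice methods beat low-degree polynomials in some other noiseless problems (Zadik et al., 2022).

## 6 Conclusion

The perturbation of a random graph carries its own copy of the principal subspace, and products of diffused signals reveal it. For bounded $f(0)$ and $d^{1/4}\ll s\ll d^{1/2}$, this is the cheapest route available to low-degree polynomials, at the level of exponents. Over all densities, it lowers the polynomial time guarantee from $d^{2/3}$ signals to $\sqrt d$, up to logarithms. We have not determined the logarithmic factors or the dependence on a vanishing contrast $\gamma$.

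# Supplementary Material

## A Standard Tools

**(T1)** (Lei and Rinaldo, 2015, Theorem 5.2.) Under Assumption 1, $\|A-\mathbb EA\|\le C\sqrt s$ w.h.p.

**(T2)** (Yu et al., 2015.) Let $M$ be symmetric and let $M_0$ be positive semidefinite of rank $r$. The projections onto their $r$ leading eigenvectors differ by at most $2\sqrt{2r}\,\|M-M_0\|/\lambda_r(M_0)$ in Frobenius norm.

**(T3)** (Tropp, 2012.) Let $Z_j$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_j\|\le b$ and $\|\sum\mathbb EZ_j^2\|\le\sigma^2$. Then $\|\sum Z_j\|\le C(\sigma\sqrt{\log d}+b\log d)$ w.h.p.

**(T4)** (Bernstein's inequality, and the two-sided Chevet inequality with Gaussian concentration; see Vershynin, 2018.) Let $Y$ have $m\ge\log d$ independent $\mathcal N(0,\Gamma)$ columns of dimension at most $d$. Then w.h.p.
$$\max_{i,j}\big|(YY^T/m-\Gamma)_{ij}\big|\le C\max_i\Gamma_{ii}\sqrt{\frac{\log d}m},\qquad \sup_{|w|=1}\Big||Yw|-\sqrt{{\rm tr}\,\Gamma}\Big|\le C\sqrt{m\|\Gamma\|}.$$

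We also use Chernoff's bound. A sum of independent Bernoulli variables with total mean at most $\mu$ is w.h.p. at most $C(\mu+\log d)$, and at most $C$ if $\mu\le d^{-1/4}$. Finally, the operator norm of a symmetric matrix is at most its largest absolute row sum.

## B Proofs of the Upper Bounds

### Proof of Proposition 2.1

The degree bound follows from Chernoff's bound, and $\|S\|\le C\sqrt s$ follows from (T1). Telescoping gives $\|A^i-L^i\|\le Cs^{i-1/2}$. Hence $\|f(A)-F\|\le C\sqrt s$ and $\|\Sigma\|\le Cs$.

Off the diagonal, $f(A)_{ij}\ge A_{ij}$. Also $\sum L_{ij}\ge\|L\|_F^2/\max L_{ij}\ge sd/K^3$. Thus $s\,{\rm tr}\,\Sigma\ge\sum A_{ij}\ge csd$ w.h.p.

For $k\le4\ell$, expand $A^k=(L+S)^k$ into words. The entries of $L$ are at most $Ks/d$, and both $L$ and $S$ have absolute row sums at most $Cs$. Every word containing $L$ therefore has entries of size at most $Cs^k/d$. Bounding the remaining word by $\|S\|^k$ gives
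$$(A^k)_{ii}\le C(s^{k/2}+s^k/d).\tag{B.1}$$
With (2.1), this proves $\Sigma_{ii}\le C$.

Since $A$ has nonnegative entries and $\sum_j(A^k)_{ij}(A^l)_{ij}=(A^{k+l})_{ii}$, the terms of (2.2) involving $R$ sum to at most
$$C\sum_{k=3}^{2\ell}s^{2-k}\Big(\sqrt s\,(A^{k+1})_{ii}+\sum_{l=2}^{2\ell}s^{2-l}(A^{k+l})_{ii}\Big)\le C\Big(s^{3/2}+\frac{s^4}d\Big).$$

Now let $s\le\sqrt{d/\log d}$. For $i\neq j$, $N_{ij}$ is a Bernoulli sum with mean at most $K^2s^2/d$. So $N_{ij}\le C\log d$, and $N_{ij}\le C$ if $s\le d^{1/3}$. It follows that all entries of $A^3=AN$ are at most $Cs\log d$. All entries of $A^k$ are then at most $Cs^{k-2}\log d$ for $k\ge3$, which gives $|R_{ij}|\le C\log d$.

Condition on the neighbors of $i$. The sum $\sum_jA_{ij}N_{ij}$ is twice the number of edges among them, so it is at most $C(s^3/d+\log d)\le Cs$.

Next expose the edges from these neighbors to the remaining vertices, one neighbor at a time. The sum of $(N_{ij}-1)_+$ over the remaining vertices counts the edges that land on a vertex already reached. While the degree bound holds, at most $Cs^3$ such pairs are examined. Each is an edge with conditional probability at most $Ks/d$. Adding the contribution of the neighbors themselves, we get w.h.p.
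$$\sum_{j\ne i}(N_{ij}-1)_+\le C(s^4/d+\log d).$$
Multiply by the bound on $N_{ij}$, treating $s\le d^{1/3}$ and $s>d^{1/3}$ separately. This gives $\sum_{j\neq i}N_{ij}(N_{ij}-1)\le C(s+s^4\log d/d)$ and completes (2.2). ∎

### Proof of Theorem 3.1

Condition on a graph satisfying Proposition 2.1, and put $m=\lfloor n/2\rfloor$.

*Bias.* For $i\ne j$, (2.1) gives
$$s^2\Sigma_{ij}^2-b_1^2A_{ij}-b_2^2N_{ij}=b_2^2N_{ij}(N_{ij}-1)+2b_1b_2A_{ij}N_{ij}+R_{ij}(2b_1A_{ij}+2b_2N_{ij}+R_{ij}).$$
By (2.2), the right side has absolute row sums at most $C\delta s^2$. Moreover $N_{ii}\le Cs$ and $b_1^2\|A-L\|+\|A^2-L^2\|\le Cs^{3/2}$. Therefore
$$\|(\Sigma\circ\Sigma)_{\rm off}-H_0\|\le C\delta,\qquad \|\Sigma\|_{2,\infty}\le C.\tag{B.2}$$

*A fixed mask.* Let $M$ be a fixed symmetric matrix, $y\sim\mathcal N(0,\Sigma)$ and $D_y={\rm diag}(y)$. Then $M\circ yy^T=D_yMD_y$. Truncate this matrix to the event $\max_iy_i^2\le C\log d$. For large $C$, the event holds w.h.p. for all signals, and truncation moves the mean by at most $\|M\|/d$.

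The truncated matrix has norm at most $C\|M\|\log d$. Its second moment is dominated by
$$C\log d\ \mathbb E[D_yM^2D_y]=C\log d\ (\Sigma\circ M^2).$$
We have $\Sigma\preceq CI+2F^2/s$ and $(F^2)_{ii}\le Cs^2/d$. The Schur product theorem gives
$$\|\Sigma\circ M^2\|\le C\|M\|_{2,\infty}^2+C(s/d)\|M\|^2.$$
By (T3), for $k=1,2$, w.h.p.
$$\|M\circ(\widehat\Sigma_k-\Sigma)\|\le\frac{C\log d}{\sqrt m}\Big(\|M\|_{2,\infty}+\sqrt{\frac sd}\,\|M\|\Big)+\frac{C\|M\|\log^2d}m.\tag{B.3}$$

*Sampling error.* Write
$$H-(\Sigma\circ\Sigma)_{\rm off}=(\widehat\Sigma_1)_{\rm off}\circ(\widehat\Sigma_2-\Sigma)+\Sigma_{\rm off}\circ(\widehat\Sigma_1-\Sigma).$$
In each term the first factor is independent of the second. By (T4) and (B.2), both first factors satisfy $\|M\|_{2,\infty}^2\le Cd\log d/m$ and $\|M\|\le C(s+d/m)$.

Insert these bounds in (B.3), and use $s\le\sqrt d\le n$ and $\sqrt{s^3/(dm)}\le s^2/d+s/m$. The sampling error is at most $C(s^2\log d/d+\sqrt d\log^2d/n)$. Finally, $H_0$ has the same range as $L$ and $\lambda_r(H_0)\ge c$, so (T2) applies. ∎

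### Proof of Proposition 3.2

By (T4) and Proposition 2.1, every unit vector $w\in\mathbb R^n$ satisfies $|Yw|\ge\sqrt{cd}-C\sqrt{ns}$. This is at least a constant multiple of $\sqrt d$ when $ns/d$ is small enough. The columns of $PY$ have a covariance of trace at most $Cs$, so (T4) also gives $|PYw|\le C\sqrt{ns}$. Divide the two bounds. ∎

### Proof of Lemma 1

(a) Write $\sqrt s\,Y=FX+(f(A)-F)X$. The second term has norm at most $C\sqrt s(\sqrt d+\sqrt n)$. By (T4) in the range of $L$, we have $\|FXX^TF/n-F^2\|\le Cs^2\sqrt{\log d/n}$. Expanding $sYY^T/n$ proves the claim.

(b) Put $G=s\widehat\Sigma$. By (T4), uniformly over $i\ne j$,
$$G_{ij}=2a_0A_{ij}+b_2N_{ij}+R_{ij}+O(\eta),\qquad \eta=s\sqrt{\log d/n}.\tag{B.4}$$
Here $\eta\le\bar a\log^{-3/2}d$. If $\bar a>\log^{5/4}d$, then $G_{ij}=2a_0A_{ij}+o(\bar a)$, so $T_{\bar a}=A$.

Otherwise $\eta\to0$. Then $(T_{1/2})_{ij}=1\{N_{ij}\ge1\}$ whenever $A_{ij}=0$ and $|R_{ij}|\le1/4$. Hence
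$$|(T_{1/2})_{ij}-N_{ij}|\le N_{ij}(N_{ij}-1)+A_{ij}+16R_{ij}^2.$$
Apply (2.2), $N_{ii}\le Cs$ and $\|N-L^2\|\le Cs^{3/2}$. ∎

### Proof of Theorem 4.1

If $s>\sqrt d/\log d$, then $n_*\ge d/(s\log^2d)$. Apply Lemma 1(a) and (T2), noting that $F$ has the range of $L$ and $F\succeq L$.

Otherwise $\delta\to0$, and $n_*$ equals $\sqrt d$ or $s^2/\bar a^2$. In the first case apply Theorem 3.1 to at most $d$ of the signals. In the second apply Lemma 1(b), (T1) and (T2). ∎

## C Proof of Theorem 5.1

Put $\varepsilon=n/n_*$. Since ${\rm Corr}_D\le1$, we may assume that $\varepsilon\le(2D)^{-C_0}$ for a constant $C_0$ as large as we wish. By definition,
$$\frac{n\bar a^2}{s^2}\le\varepsilon,\qquad\frac{n^2}d\le\varepsilon^2,\qquad\frac{ns}d\le\varepsilon.\tag{C.1}$$
In particular $1/s\le\sqrt\varepsilon$, $s/d\le\varepsilon$ and $1/d\le\varepsilon^2$.

Condition on $z_2,\dots,z_d$, and let $\mathcal C_p=\{i\ge2:z_i=p\}$. Call these labels *balanced* if
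$$\big||\mathcal C_p|-(d-1)/r\big|\le\sqrt{d/\varepsilon}\quad\text{for all }p\in[r].$$
By Chebyshev's inequality this fails with probability at most $\varepsilon$. Fix balanced labels. Since $\sqrt{d/\varepsilon}\le d\sqrt\varepsilon$, every value of $z_1$ gives
$$\lambda_r(L)\ge\gamma s/2,\qquad\sum_{j\ne i}L_{ij}(1-L_{ij})=s\big(1+O(\sqrt\varepsilon)\big)\quad\text{for all }i.\tag{C.2}$$

Write $\mathbb E_p$ for expectation given also $z_1=p$. We compare two values $p,p'$. The matrices $L$ and $P$ refer to $z_1=p$. For a random scalar, vector or tensor, $\|\cdot\|_2$ denotes the root mean square of its Euclidean norm under $\mathbb E_p$.

### C.1 A Markov–Bernstein Inequality

**Lemma 2.** *If $v$ is an $\mathbb R^d$-valued polynomial of degree at most $\ell D$ in the entries of $A$, then*
$$\|v\|_2+\sqrt s\,\|Pv\|_2\le CD\,\|Bv\|_2.$$

*Proof.* Put $q=\ell D+\ell$, and let $\mathcal H$ be the space of $\mathbb R^d$-valued polynomials of degree at most $q$. In operator identities, $O(\theta)$ denotes an operator whose restriction to $\mathcal H$ has norm at most $C\theta$.

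*Step 1: multiplication by $A$.* For a pair $e=\{i,j\}$, let $\sigma_e^2=L_e(1-L_e)\le rs/d$ and $E_e=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$. The functions
$$\chi_W=\prod_{e\in W}\frac{A_e-L_e}{\sigma_e},$$
indexed by sets $W$ of pairs, form an orthonormal basis. Define $\mathsf c_e\chi_W=\chi_{W\cup\{e\}}$ if $e\notin W$, and $\mathsf c_e\chi_W=0$ otherwise.

Since $(A_e-L_e)^2=\sigma_e^2+(1-2L_e)(A_e-L_e)$, multiplication by $A_e-L_e$ equals
$$\sigma_e(\mathsf c_e+\mathsf c_e^*)+(1-2L_e)\mathsf c_e\mathsf c_e^*.$$
Put $V=s^{-1/2}\sum_e\sigma_eE_e\otimes\mathsf c_e$. Multiplication by $A$ is then
$$A=L+\sqrt s\,(V+V^*)+O(q).\tag{C.3}$$
Indeed, the remainder acts on $\mathbb R^d\otimes\chi_W$ as the matrix $\sum_{e\in W}(1-2L_e)E_e-{\rm diag}(L)$. It preserves degrees and has norm at most $|W|+1$.

*Step 2: $V$ is almost an isometry.* Consider $V^*V(\mathbf e_i\chi_W)$. Adding a pair $\{i,j\}\notin W$ and removing the same pair returns $\mathbf e_i\chi_W$. By (C.2), the total coefficient of these terms is $1+O(\sqrt\varepsilon+q/d)$.

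Every other term adds $\{i,j\}$ and removes some $\{j,k\}\in W$. There are at most $2|W|$ such terms, each with coefficient at most $r/d$. As $V^*V$ is symmetric and preserves degrees, the row sum bound gives
$$V^*V=I+O(\sqrt\varepsilon+q/d).\tag{C.4}$$
So $V$ has norm at most $1+1/q$ on $\mathcal H$. The same holds for $V^*$, since it maps $\mathcal H$ into itself.

*Step 3: $V^*$ almost annihilates the range of $L$.* Let $u\in\mathbb R^d$ be a fixed unit vector and $\phi$ a scalar polynomial of degree at most $q$. The $i$th coordinate of $V^*(u\phi)$ is $s^{-1/2}\sum_{j\ne i}\sigma_{ij}u_j\mathsf c_{ij}^*\phi$. By Cauchy–Schwarz,
$$\|V^*(u\phi)\|_2^2\le\frac{2r}d\sum_e\|\mathsf c_e^*\phi\|_2^2\le\frac{2rq}d\|\phi\|_2^2.$$
Summing over the $r$ eigenvectors of $L$ with nonzero eigenvalue gives
$$s^{-1/2}V^*L=O(\sqrt{qs/d}).\tag{C.5}$$

*Step 4: a linear filter.* For $|x|\le2\sqrt s$ we have $f(x)=a_0+x+O(1)$. So $f$ has a real root $x_0$ with $|x_0|\le\frac32\sqrt s$. Put $\tau=-x_0/\sqrt s$. Equations (C.3)–(C.5) give
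$$s^{-1/2}V^*(A-x_0I)=I+\tau V^*+(V^*)^2+O(q\varepsilon^{1/4}).$$
Write $\tau=-2\cos\vartheta$, so that $|\sin\vartheta|>1/2$. The Taylor coefficients of $(1+\tau x+x^2)^{-1}$ are $\sin((j+1)\vartheta)/\sin\vartheta$, which are at most $2$ in absolute value.

Since $V^*$ lowers degrees, $(V^*)^{q+1}=0$ on $\mathcal H$. Therefore $I+\tau V^*+(V^*)^2$ has an inverse on $\mathcal H$ of norm at most
$$2\sum_{j=0}^q(1+1/q)^j\le Cq.$$
The error term can be absorbed because $q^2\varepsilon^{1/4}$ is small. With $w=(A-x_0I)v\in\mathcal H$, we obtain $\sqrt s\,\|v\|_2\le Cq\|w\|_2$. Then (C.2) and (C.3) give
$$s\|Pv\|_2\le C\|Lv\|_2\le C\big(\|w\|_2+\sqrt s\,\|v\|_2\big)\le Cq\|w\|_2.$$

*Step 5: the full filter.* Factor $f(x)=(x-x_0)g(x)$. The coefficient of $x^j$ in $g$ is
$$\sum_{i>j}a_ix_0^{i-1-j}=a_{j+1}+O(s^{-j-1/2}).$$
By (C.3) and telescoping, $\|(A^j-L^j)w\|_2\le Cs^{j-1/2}\|w\|_2$ for $j\le\ell-1$. All intermediate vectors here lie in $\mathcal H$.

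Hence $g(A)w$ is within $Cs^{-1/2}\|w\|_2$ of $\sum_ja_{j+1}L^jw$. Since $\sum_ja_{j+1}L^j\succeq I$, we get $\sqrt s\,\|Bv\|_2=\|g(A)w\|_2\ge\|w\|_2/2$. Combine this with Step 4. ∎

**Lemma 3.** *With $\Lambda=CD^{3/2}$, every polynomial $h$ of degree at most $D$ in $Y$ satisfies*
$$\|\nabla h\|_2\le\Lambda\|h\|_2,\qquad\|P\nabla h\|_2\le\Lambda s^{-1/2}\|h\|_2.$$

*Proof.* For fixed $A$, the function $X\mapsto h(BX)$ has degree at most $D$ and gradient $B\nabla h(BX)$. Its Hermite expansion gives $\|B\nabla h\|_2^2\le D\|h\|_2^2$.

For fixed $X$, each column of $\nabla h(BX)$ has degree at most $\ell D$ in $A$. Apply Lemma 2 to each column, square, sum over the columns, and average over $X$. ∎

### C.2 Cumulants of the Covariance

Consider the tensor of joint cumulants ${\rm cum}(\Sigma_{i_1j_1},\dots,\Sigma_{i_mj_m})$. Let $\Delta_m$ be its value under $\mathbb E_{p'}$ minus its value under $\mathbb E_p$. Put $\Pi=I-P$.

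**Lemma 4.** *For $m\ge2$, we have $n^m\|\Delta_m\|_F^2\le(2m)^{Cm}\varepsilon^m$. Moreover, $n\|\Delta_1\|_F^2\le Cs\varepsilon$ and $n\|\Pi\Delta_1\Pi\|_F^2\le C\varepsilon$.*

*Proof. Step 1: expansion into walks.* By (2.1), up to an additive constant, $\Sigma_{ij}$ is a sum over walks from $i$ to $j$ in the complete graph, of lengths $1\le k\le2\ell$. A walk contributes $b_k/s$ times the product of its edge indicators. We have $|b_k|/s\le Cw_k$, where
$$w_1=\bar a/s,\qquad w_k=s^{1-k}\quad(k\ge2).$$

By multilinearity, $\Delta_m$ is a sum over $m$-tuples of walks. By independence of the edges, a tuple contributes only if its walks are connected through shared edges. It must also visit vertex $1$, since otherwise its cumulant does not depend on $z_1$.

Let the lengths of the walks be $k_1,\dots,k_m$. Suppose that their union has $v$ vertices and $e$ edges, and hence cycle rank $g=e-v+1\ge0$. Let $u$ be the number of distinct endpoints. Each product of moments in the moment–cumulant formula is at most $(rs/d)^e$. So the contribution of the tuple is at most
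$$(2m)^{Cm}(s/d)^e\prod_tw_{k_t}$$
in absolute value.

Two tuples have the same *shape* if they differ by a permutation of the vertices $2,\dots,d$. There are at most $(2m)^{Cm}$ shapes, so it suffices to bound each shape separately.

If vertex $1$ is an endpoint, a shape affects at most $d^{u-1}$ entries of $\Delta_m$, each through at most $d^{v-u}$ tuples. Up to a factor $(2m)^{Cm}$, its squared Frobenius norm times $n^m$ is therefore at most
$$\Phi=n^m\Big(\prod_tw_{k_t}^2\Big)s^{2e}\,d^{\,1-u-2g}.$$
If vertex $1$ is not an endpoint, the two counts are $d^u$ and $d^{v-u-1}$, and the bound improves to $\Phi/d$.

*Step 2: adding one walk at a time.* Starting from any chosen walk, we can order the tuple so that each later walk shares an edge with the earlier ones. We track $\Phi$ along this order. For the first walk:

- If it has length one, then $\Phi=n\bar a^2/d\le\varepsilon$.
- If it has length $k\ge2$ and distinct endpoints, then $\Phi\le ns^2/d$.
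- If it is closed, then $e\le k-1$ or $g\ge1$, so $\Phi\le n$.

A later walk of length $k$ increases $e,u,g$ by nonnegative amounts $e',u',g'$, with $e'\le k-1$. It multiplies $\Phi$ by $nw_k^2s^{2e'}d^{-u'-2g'}$. If $u'\ge1$ or $g'\ge1$, this factor is at most $n/d$.

Suppose that $u'=g'=0$. The new edges then form trees hanging from the old graph. The walk starts and ends in the old graph, so it crosses each new edge at least twice. Thus $e'\le\lfloor(k-1)/2\rfloor$, which is at most $k-2$ for $k\ge2$. The factor is at most $n/s^2$ if $k\ge2$, and it equals $n\bar a^2/s^2$ if $k=1$.

By (C.1), every later factor is at most $\varepsilon$.

*Step 3: shapes with $m\ge2$ and $u\ge2$.* If some walk has length one, start from it to get $\Phi\le\varepsilon^m$.

If some walk is closed, start from it. A later walk must add an endpoint, so $\Phi\le n\cdot(n/d)\,\varepsilon^{m-2}\le\varepsilon^m$.

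Otherwise all walks have distinct endpoints and length at least two. The first two factors give
$$\Phi\le\frac{ns^2}d\max\Big\{\frac n{s^2},\frac nd\Big\}\varepsilon^{m-2}=\max\Big\{\frac{n^2}d,\Big(\frac{ns}d\Big)^2\Big\}\varepsilon^{m-2}\le\varepsilon^m.$$

*Step 4: shapes with $m\ge1$ and $u=1$.* All walks are closed, so $\Phi\le n\varepsilon^{m-1}$. If their endpoint is not vertex $1$, the relevant bound is $\Phi/d\le\varepsilon^m$.

The remaining tuples make up one entry of $\Delta_m$, namely the difference of the $m$th cumulants of $\Sigma_{11}$. For this entry we use symmetry. In the labeling with $z_1=p'$, exchange the names $p$ and $p'$ at all vertices. Then permute the vertices $2,\dots,d$ to match the labeling with $z_1=p$ as far as possible. Neither operation changes the law of $\Sigma_{11}$.

The two labelings now differ on a set of at most $2\sqrt{d/\varepsilon}$ vertices, which does not contain vertex $1$. Only tuples visiting this set contribute. For each shape, the count $d^{v-1}$ is thus replaced by $2v\sqrt{d/\varepsilon}\,d^{v-2}$. By (C.1), the bound becomes
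$$\frac{4v^2}{d\varepsilon}\,\Phi\le4v^2\varepsilon^m.$$
As $v\le Cm$, this proves the claim for $m\ge2$. It also shows that $n\|{\rm diag}\,\Delta_1\|_F^2\le C\varepsilon$.

*Step 5: the first cumulant.* A single walk with distinct endpoints has $\Phi\le ns^2/d\le s\varepsilon$. Hence $n\|\Delta_1\|_F^2\le Cs\varepsilon$.

An off-diagonal entry of $\Delta_1$ depends only on which of the sets $\{1\},\mathcal C_1,\dots,\mathcal C_r$ contain its indices. Each such value occurs at least $cd$ times, so it is $O(d^{-1/2}\|\Delta_1\|_F)$.

Let $Z$ be the $d\times r$ membership matrix with $z_1=p$. We can choose $M\in\mathbb R^{r\times r}$ and $\mu\in\mathbb R^r$, with entries $O(d^{-1/2}\|\Delta_1\|_F)$, so that
$$\Delta'=ZMZ^T+\mathbf e_1\mu^TZ^T+Z\mu\,\mathbf e_1^T$$
agrees with $\Delta_1$ off the diagonal. Since $\Pi Z=0$, we have $\Pi\Delta'\Pi=0$.

For $i\ge2$, the entry $\Delta'_{ii}$ equals an off-diagonal value of $\Delta_1$ that occurs at least $cd^2$ times. Consequently $\|{\rm diag}\,\Delta'\|_F\le Cd^{-1/2}\|\Delta_1\|_F$, and
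$$\|\Pi\Delta_1\Pi\|_F\le\|\Delta_1-\Delta'\|_F\le\|{\rm diag}\,\Delta_1\|_F+Cd^{-1/2}\|\Delta_1\|_F\le C\sqrt{\varepsilon/n}.\qquad∎$$

### C.3 Completion of the Proof

For $T\in\mathbb R^{d\times n}$, we have $\mathbb E_pe^{\langle T,Y\rangle}=\mathbb E_pe^{\langle\Sigma,TT^T\rangle/2}$. Thus, near $T=0$,
$$\mathbb E_{p'}e^{\langle T,Y\rangle}=\exp\Big(\sum_{m\ge1}\frac{\langle\Delta_m,(TT^T)^{\otimes m}\rangle}{2^mm!}\Big)\,\mathbb E_pe^{\langle T,Y\rangle}.$$
Let $\partial$ be the $d\times n$ matrix of partial derivatives in $Y$, and put
$$\mathcal D_m=\langle\Delta_m,(\partial\partial^T)^{\otimes m}\rangle,\qquad\mathcal D=\sum_{1\le m\le D/2}\frac{\mathcal D_m}{2^mm!}.$$
Comparing Taylor coefficients in $T$ gives
$$\mathbb E_{p'}h=\mathbb E_p[e^{\mathcal D}h]\qquad(\deg h\le D).\tag{C.6}$$

Iterating Lemma 3 gives $\|\nabla^kh\|_2\le\Lambda^k\|h\|_2$. The coefficient tensor of $\mathcal D_m$ has Frobenius norm $n^{m/2}\|\Delta_m\|_F$. By Cauchy–Schwarz,
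$$\|\mathcal D_mh\|_2\le n^{m/2}\|\Delta_m\|_F\,\Lambda^{2m}\|h\|_2.$$
For $m=1$, split $\Delta_1=\Pi\Delta_1\Pi+\Delta_1P+P\Delta_1\Pi$. Using the second inequality of Lemma 3 for the last two terms gives
$$\|\mathcal D_1h\|_2\le\sqrt n\,\big(\|\Pi\Delta_1\Pi\|_F+2s^{-1/2}\|\Delta_1\|_F\big)\Lambda^2\|h\|_2.$$

By Lemma 4, the norm of $\mathcal D$ on polynomials of degree at most $D$ is at most
$$\zeta=\sum_{m\ge1}\big((2D)^C\sqrt\varepsilon\big)^m\le2(2D)^C\sqrt\varepsilon\le1.$$
So (C.6) yields $|\mathbb E_{p'}h-\mathbb E_ph|\le(e^\zeta-1)\|h\|_2\le2\zeta(\mathbb E_ph^2)^{1/2}$. For balanced labels,
$$\big|\mathbb E[\xi h\mid z_2,\dots,z_d]\big|=\frac1{r^2}\Big|\sum_p(\mathbb E_{z_2}h-\mathbb E_ph)\Big|\le\zeta\,\mathbb E[h^2\mid z_2,\dots,z_d]^{1/2}.$$
By Cauchy–Schwarz, unbalanced labels contribute at most $\sqrt\varepsilon\,(\mathbb Eh^2)^{1/2}$ to $|\mathbb E[\xi h]|$. Since $\mathbb E\xi^2=(r-1)/r^2$, the theorem follows. ∎

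## D Proof of Theorem 5.2

The case $\nu<\nu_*$ follows from Theorem 5.1. Let $\nu>\nu_*$. Below, $\rho>0$ may decrease from line to line and depends only on $\alpha,\beta,\nu$.

We first construct a symmetric matrix $M$, with entries that are polynomials of bounded degree in $Y$, such that w.h.p.
$$\|M-\varphi(L/s)\|\le d^{-\rho}.\tag{D.1}$$
Here $\varphi$ is a deterministic polynomial with bounded degree and coefficients, $\varphi(0)=0$ and $\varphi(\gamma)\ge c$.

If $\nu>1-\alpha$, take $M=\widehat\Sigma/s$ and apply Lemma 1(a). Otherwise $1-\alpha\ge\nu>\min\{\alpha,1/2\}$, so $\alpha<1/2$. If $\nu>1/2$, take $M=H$ and apply Theorem 3.1.

In the remaining case $\nu>2\alpha-2\beta$, and (B.4) holds with $\eta\le\bar ad^{-\rho}$. Let $k$ be a large constant.

- If $\beta>0$, then $G_{ij}/(2a_0)=A_{ij}+O(d^{-\rho})$ for $i\ne j$. Take $M_{ij}=s^{-1}(G_{ij}/2a_0)^k$, with zero diagonal. Row sums and (T1) give (D.1) with $\varphi(x)=x$.
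- If $\beta=0$, then $|G_{ij}|\le C\log d$ for $i\ne j$. Consider separately the cases $A_{ij}=1$, $N_{ij}\ge2$, $N_{ij}=1$ and $N_{ij}=0$. They give
$$|G_{ij}^k-N_{ij}|\le(C\log d)^k\big[A_{ij}+N_{ij}(N_{ij}-1)+N_{ij}(d^{-\rho}+|R_{ij}|)+R_{ij}^2+d^{-\rho k}\big].$$
Take $M_{ij}=G_{ij}^k/s^2$, with zero diagonal. Then (2.2) gives (D.1) with $\varphi(x)=x^2$.

Let $J=\mathbf 1\mathbf 1^T/d$ and $\Xi_{ij}=1\{z_i=z_j\}-1/r$. W.h.p. the communities have sizes $(d/r)(1+O(d^{-1/3}))$. Then $Q=P-J$ is a projection of rank $r-1$, and
$$\|L/s-J-\gamma Q\|_F+\|(r/d)\Xi-Q\|_F\le Cd^{-1/3}.$$
By (D.1), the matrix $M'=(I-J)M(I-J)/\varphi(\gamma)$ satisfies $\|M'-Q\|\le d^{-\rho}$. Fix an integer $j>1/\rho$. Weyl's inequality and (T2) give
$$\|(M')^j-Q\|_F=O(d^{-\rho}+d^{1/2-j\rho})=o(1).$$

The fourth moment of $\|(M')^j\|_F$ is at most a fixed power of $d$, whereas the exceptional probability is smaller than any fixed power of $1/d$. Hence
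$$\mathbb E\|(M')^j-(r/d)\Xi\|_F^2\to0.$$
The construction commutes with permutations of the nodes, so all off-diagonal entries have the same mean squared error. The polynomial $h=(d/r)\big((M')^j\big)_{12}$ therefore has bounded degree and satisfies $\mathbb E(h-\xi)^2\to0$. This proves ${\rm Corr}_D\to1$. ∎
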